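# Busy period, first loss and queue length in ${\rm G^{\varkappa}|G^{\delta}|1|B}$ with general interarrival and service times

Claude

*Autonomous unpublished manuscript*

**Mathematics subject classification:** 60K25; 60G50; 60K05

**Abstract.** We solve the two-boundary problems, with absorption or reflection at the upper boundary, for a difference of two independent compound renewal processes whose integer jumps have finite means. The four underlying laws are otherwise arbitrary. Each problem is reduced to one linear equation on a half-line. This equation is built from the first passage operators of a single Markov-modulated random walk, which does not depend on the width of the interval. We obtain the transforms of the busy period, the time of the first loss and the number of customers in the ${\rm G^{\varkappa}|G^{\delta}|1|B}$ system.

For geometric service batches, in particular for single services, the operators are given by Spitzer's factors. If in addition the interarrival and service times have square integrable densities, the equation is solved in closed form by a ratio of two convergent series of contour integrals. For single services at critical load, with exponential moments and an interarrival density, we find the loss probability up to an error exponentially small in $B$.

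## Introduction

The single-server queue with an unlimited waiting room is solved, for arbitrary interarrival and service times, by the Wiener–Hopf factorization of one random walk [2, 17]. With a finite waiting room the factorization seems to be of no use, because the buffer restricts the number of customers while the random walk measures work. Closed formulae have therefore been found mostly when one of the two clocks is exponential or has finitely many phases. We show that the factorization also solves the finite system.

The queue length is governed by a difference of two compound renewal processes between two boundaries. Kadankov, Kadankova and Veraverbeke [10] singled out this general process. They solved the case of Poisson arrivals and geometric service batches in terms of a scalar resolvent sequence. We remove both assumptions.

Our starting point is that arrivals and departures act on the difference of the two clocks by *commuting* operators. As a result, the $B+1$ balance equations can be summed with operator weights in such a way that all interior levels drop out. One equation on a half-line remains, and we prove that it is uniquely solvable. Only finite means of the batch sizes are needed.

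For example, take the classical ${\rm G|G|1|B}$ queue with square integrable densities and $B\ge1$. Its busy period $\theta$ and the following idle period $I$ satisfy
$$1-\mathbf E e^{-s\theta-(s-z)I}=\hat c_-(z)\,\frac{\Delta_1(z)}{\Delta},\qquad s>0,\quad \Re z<s .$$
Here $\hat c_-$ is Spitzer's answer for $B=\infty$. The factors $\Delta_1(z)$ and $\Delta$ are explicit series of contour integrals in which $B$ appears only as an exponent (Theorem 5).

The results have two limitations. For non-geometric service batches the random walk is modulated, and we have no scalar formula for its passage operators. Stationary characteristics are obtained as limits of the transforms as $s\downarrow0$.

Stadje [18] derived the time-dependent distributions of the finite-capacity ${\rm G|G|1}$ queue without batches by a direct approach. Models with finitely many phases can be treated by combining two one-sided matrix solutions (Hajek [6]) or by scale matrices (Ivanovs and Palmowski [7]). Recent transient results for a finite background chain are given in [12]. Relations between matrices describing the queue length and those describing the waiting time go back to Sengupta [13]. Large-buffer loss probabilities with one exponential clock were studied by Baiocchi [3] and Abramov [1], and heavy-traffic approximations by Whitt [20]. Theorem 6 is a corrected diffusion approximation in the sense of Siegmund [14, 15], with both clocks general.

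Two-boundary functionals were expressed through one-boundary functionals by Kemperman [11] and by Kadankov and Kadankova [9]. Applications of this scheme to renewal-type processes are surveyed in [10]. Kadankov [8] solved the exit problem for a difference of two renewal processes, so Theorem 1 is not new for unit jumps. Ezhov and Kadankov [5] studied compound renewal processes in discrete time and the queue with an unlimited buffer. Our determinants have the Hankel product structure known for Toeplitz determinants from Borodin and Okounkov [4]. To our knowledge, the reduction for arbitrary batches, the single equation for the reflected process, its closed solution and the constant in Theorem 6 are new.

Section 1 introduces the operators and the summation identities. Section 2 treats the exit from an interval, and Section 3 the reflected process. Section 4 applies the results to the queue.

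## 1 Preliminaries and definitions

Let $\xi,\eta\in(0,\infty)$ and $\varkappa,\delta\in\mathbb N=\{1,2,\dots\}$ be independent, with $\mathbf E\varkappa,\mathbf E\delta<\infty$. We write $\xi_n,\eta_n,\varkappa_n$ for sums of $n$ independent copies, the different sequences being independent. Fix $s>0$ and an integer $B\ge0$, and put $N=B+1$.

The process $D(t)$ starts at $r$. It has positive jumps distributed as $\varkappa$, separated by intervals distributed as $\xi$. It also has negative jumps distributed as $\delta$, separated by intervals distributed as $\eta$. The instants $T_0,T_0'$ of the first positive and the first negative jump have an arbitrary joint law and are independent of everything else. Thus any initial ages are allowed. If two jumps coincide, the negative one is carried out first, and passages refer to this ordering.

Split each negative jump into simultaneous unit steps. Before any step of the process, let $T$ be the instant of the next positive jump and $T'$ the instant of the next negative unit step. Let $i$ be the number of unit steps left in the negative jump at $T'$, and put $x=T'-T$. The level together with $(x,i)$ is a Markov chain, which steps up if $x>0$ and down if $x\le0$.

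Let $\mathcal M$ be the space of finite signed measures on $\mathbb R\times\mathbb N$ with the total variation norm. Denote by $P_+$ and $P_-$ the restrictions to $\{x>0\}$ and $\{x\le0\}$, and write
$$\mathcal M_\pm=P_\pm\mathcal M,\qquad \mu^\pm=P_\pm\mu,\qquad \langle\mu\rangle=\int d\mu,\qquad \langle\mu\rangle_s=\int e^{-sx}d\mu .$$
Every state is given the weight $e^{-sT}$. In particular, the initial measure is
$$\mu=\mathbf E[e^{-sT_0};\,(T_0'-T_0,\delta)\in\cdot\,].$$
The functional $\langle\cdot\rangle$ discounts to the instant $T$, and $\langle\cdot\rangle_s$ to the instant $T'$.

The two kinds of steps act on $\mathcal M$ by positive operators.

- The operator $a$ sends the unit mass at $(x,i)$ to $\mathbf E[e^{-s\xi};(x-\xi,i)\in\cdot\,]$.
- The operator $b$ sends it to the unit mass at $(x,i-1)$ if $i>1$, and to the law of $(x+\eta,\delta)$ if $i=1$.

They satisfy
$$ab=ba,\quad a\mathcal M_-\subset\mathcal M_-,\quad b\mathcal M_+\subset\mathcal M_+,\quad \|a\|=\mathbf Ee^{-s\xi}<1,\quad \langle b\mu\rangle=\langle\mu\rangle. \tag{1}$$

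We write $\delta\sim ge(\lambda)$ if $\mathbf P[\delta=n]=(1-\lambda)\lambda^{n-1}$ with $\lambda\in[0,1)$. In this case we drop the coordinate $i$ and take for $b$ the convolution with the law that has mass $\lambda$ at zero and equals $(1-\lambda)\mathbf P[\eta\in\cdot\,]$ elsewhere. Convolution operators are identified with measures on $\mathbb R$, so that $1$ is the unit mass at zero.

Put $\beta=\mathbf Eb^{\varkappa}$, $c=a\beta$ and
$$H_-=\sum_{n\ge0}P_-(cP_+)^n,\qquad H_+=\sum_{n\ge0}P_+(cP_-)^n. \tag{2}$$
These operators describe the first entrance into $\{x\le0\}$ and into $\{x>0\}$ of the killed walk with step $c$. They have norm at most one and do not depend on $B$. For $\delta=1$ the step is $\eta_\varkappa-\xi$, as in Lindley's recursion.

**Lemma 1.** *Let $\mu\in\mathcal M$.*

(i) *$H_-\mu$ is the only $v\in\mathcal M_-$ with $\mu-v\in(1-c)\mathcal M_+$. Likewise, $H_+\mu$ is the only $u\in\mathcal M_+$ with $\mu-u\in(1-c)\mathcal M_-$. If $\mu\ge0$, then $\langle H_-\mu\rangle_s\le\langle\mu\rangle_s$.*

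(ii) *The operator $\Pi=H_-aH_+\beta$ has norm at most $\|a\|$ on $\mathcal M_-$, and*
$$(1-\Pi)^{-1}H_-=\Gamma:=(1-aP_-\beta)P_-(1-c)^{-1}.$$

(iii) *If $\delta\sim ge(\lambda)$, then*
$$H_\pm\mu=c_\pm P_\pm(c_\pm^{-1}\mu),\qquad c_\pm=\exp\Big(-\sum_{n\ge1}\frac{(c^n)^\pm}{n}\Big). \tag{3}$$

*Proof.* The measure $U=\sum_{n\ge0}P_+(cP_+)^n\mu$ satisfies $H_-\mu+U=\mu+cU$. Conversely, $H_-$ fixes $\mathcal M_-$ and, by (2), vanishes on $(1-c)\mathcal M_+$. The argument for $H_+$ is the same. If $\mu\ge0$, then $\langle cU\rangle_s=\langle\beta U\rangle_s\le\langle U\rangle_s<\infty$, which gives the inequality.

For (ii), put $Y=(1-c)^{-1}\mu$, $u=P_+\beta Y^-$ and $v=\Gamma\mu=Y^--aP_-\beta Y^-$. Then
$$\beta v=u+(1-c)P_-\beta Y^-,\qquad \mu+au=v+(1-c)Y^+.$$
By (i), $u=H_+\beta v$ and $v=H_-(\mu+au)=H_-\mu+\Pi v$.

For (iii), note that $1-c=c_+c_-$. If $\mu=v+(1-c)U$ with $v\in\mathcal M_-$ and $U\in\mathcal M_+$, then $c_-^{-1}\mu=c_-^{-1}v+c_+U$. The two terms lie in $\mathcal M_-$ and $\mathcal M_+$ respectively. This gives the formula for $H_-$, and the other is symmetric. $\square$

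The next sequence plays the part of the resolvent sequence of Takács [19] and of [10]. For $k\in\mathbb N$ let $J_k=\min\{j:\varkappa_j\ge k\}$ and
$$h_k=\mathbf E\big[a^{J_k-1}b^{\varkappa_{J_k}-k}\big],\qquad e_k=\mathbf E\big[a^{J_k-1};\varkappa_{J_k}=k\big],\qquad t_k=\mathbf E\big[b^{\varkappa-k};\varkappa\ge k\big].$$
A bar denotes a tail sum, so that $\bar h_k=\sum_{j\ge k}h_j$. These sums converge in norm, since
$$\sum_k\|t_k\|\le\mathbf E\varkappa,\qquad \sum_k\mathbf E\|a\|^{J_k-1}=\frac{\mathbf E\varkappa}{1-\|a\|}.$$
For $\varkappa=1$ we have simply $h_k=a^{k-1}$.

The sequence obeys two recurrences:
$$h_k=t_k+a\sum_{j<k}\mathbf P[\varkappa=j]\,h_{k-j},\qquad h_k-bh_{k+1}=(1-c)e_k. \tag{4}$$
The first follows by conditioning on the first batch. In the second, the contributions of $\{\varkappa_{J_k}>k\}$ cancel. On $\{\varkappa_{J_k}=k\}$ one more batch is needed to reach $k+1$, and this produces the factor $c$.

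Since $e_k\mathcal M_-\subset\mathcal M_-$, Lemma 1 gives
$$H_+bh_{k+1}=H_+h_k,\qquad H_+b\bar h_{k+1}=H_+\bar h_k\qquad\text{on }\mathcal M_-. \tag{5}$$

We consider two rules at the upper boundary. For $j,n\le N$, *absorption* means $p_{jn}=\mathbf P[j+\varkappa=n]$, and *reflection* means $p_{jn}=\mathbf P[\min(j+\varkappa,N)=n]$.

**Lemma 2.** *Let $m_n,g_n\in\mathcal M$, $-\infty<n\le N$, be summable in norm. Put $m_{N+1}=0$ and suppose that*
$$m_n=g_n+bm_{n+1}^-+a\sum_{j\le N}p_{jn}m_j^+,\qquad n\le N. \tag{6}$$
*Define*
$$w_n=\sum_{j<n}t_{n-j}m_j^+,\qquad w=\sum_{j\le N}\bar t_{N+1-j}m_j^+ .$$
*Put $\omega=bw_{N+1}$ under absorption and $\omega=(b-1)w$ under reflection. Then for $n\le N$*
$$m_n^-+(1-c)\sum_{j=n}^Nb^{j-n}m_j^+=\sum_{j=n}^Nb^{j-n}g_j+aw_n-ab^{N-n}\omega, \tag{7}$$
$$w_n+(1-c)\sum_{j<n}e_{n-j}m_j^-=\sum_{j<n}h_{n-j}g_j+\beta m_n^-. \tag{8}$$
*Under absorption, (8) also holds for $n=N+1$. Under reflection,*
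$$w+(1-c)\sum_{j\le N}\bar e_{N+1-j}m_j^-=\sum_{j\le N}\bar h_{N+1-j}g_j. \tag{9}$$

*Proof.* Let $\varphi_j$, $j\le N$, be a bounded sequence of operators commuting with $a$ and $b$. For $j>N$ put $\varphi_j=0$ under absorption and $\varphi_j=\varphi_N$ under reflection. Applying $\varphi_n$ to (6) and summing, we get
$$\sum_{j\le N}\varphi_jg_j=\sum_{j\le N}(\varphi_j-b\varphi_{j-1})m_j^-+\sum_{j\le N}(\varphi_j-a\mathbf E\varphi_{j+\varkappa})m_j^+ .$$

First take $\varphi_j=b^{j-n}\mathbf I_{\{j\ge n\}}$. The coefficient of $m_j^-$ is $\mathbf I_{\{j=n\}}$. If the same formula for $\varphi_j$ were used above $N$, the coefficient of $m_j^+$ would be $(1-c)b^{j-n}$ for $j\ge n$ and $-at_{n-j}$ for $j<n$. The boundary rule adds
$$a\mathbf E\big[b^{j+\varkappa-n}-\varphi_{j+\varkappa};\,j+\varkappa>N\big].$$
This equals $ab^{N+1-n}t_{N+1-j}$ under absorption and $ab^{N-n}(b-1)\bar t_{N+1-j}$ under reflection. Hence (7) holds.

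Next take $\varphi_j=h_{n-j}\mathbf I_{\{j<n\}}$. By (4), for $j<n$ the coefficients of $m_j^+$ and $m_j^-$ are $t_{n-j}$ and $(1-c)e_{n-j}$. The only other nonzero coefficient is that of $m_n^-$, which is $-bh_1=-\beta$. This proves (8).

Finally, summing (4) gives
$$\bar h_k=\bar t_k+a\mathbf E\bar h_{\max(k-\varkappa,1)},\qquad \bar h_k-b\bar h_{k+1}=(1-c)\bar e_k .$$
The choice $\varphi_j=\bar h_{N+1-j}$ therefore gives (9). $\square$

By (1) and Lemma 1, $H_-$ annihilates the second term on the left of (7). The operator $H_+$ does the same in (8) and (9). This is how the interior levels disappear.

## 2 Two-sided problems for the process $D(t)$

Let $1\le r\le N$, and let $\chi$ be the first exit time of $D$ from $\{1,\dots,N\}$. Denote by $\mathfrak A_0$ and $\mathfrak A^N$ the events of exit downwards and upwards. Define
$$v=\mathbf E[e^{-sT};\,(x,i)\in\cdot\,,\ \mathfrak A_0],$$
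where the state is taken just before the exit step. Thus $-x$ is the time from $\chi$ to the next positive jump, and $i$ records the overshoot.

Let $m_n$ be the expected sum of $e^{-sT}\mathbf I_{\{(x,i)\in\cdot\}}$ over all steps made from level $n$, up to and including the exit step. Let $\nu_s$ be an independent exponential variable with parameter $s$. Put
$$Q_r=H_-\big(b^{r-1}-ab^NH_+h_{N+1-r}\big).$$

**Theorem 1.**

(i) *The operator $Q_1$ is invertible on $\mathcal M_-$, and*
$$v=Q_1^{-1}Q_r\mu=\sum_{n\ge0}\big(H_-ab^NH_+h_N\big)^nQ_r\mu. \tag{10}$$
*With $u=H_+(h_{N+1-r}\mu-h_Nv)$ we have*
$$\mathbf E[e^{-s\chi};\mathfrak A_0]=\langle v\rangle_s,\qquad \mathbf E[e^{-s\chi};\mathfrak A^N]=\langle u\rangle .$$

(ii) *Let $1\le n\le N$, $\omega=bu$ and $\alpha_n=\mathbf I_{\{r<n\}}h_{n-r}\mu-bh_nv$. Then*
$$m_n^-=\Gamma\big(\mathbf I_{\{r\ge n\}}b^{r-n}\mu-ab^{N-n}\omega+aH_+\alpha_n\big),\qquad w_n=H_+(\alpha_n+\beta m_n^-), \tag{11}$$
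$$\mathbf P[D(\nu_s)\ge n,\ \chi>\nu_s]=\mathbf I_{\{r\ge n\}}+\langle w_n\rangle-\langle m_n^-\rangle_s-\langle u\rangle .$$

(iii) *The measures $m_1^+,\dots,m_N^+$ are given successively by*
$$m_n^+=P_+\Big(\mathbf I_{\{n=r\}}\mu+bm_{n+1}^-+a\sum_{j=1}^{n-1}\mathbf P[\varkappa=n-j]\,m_j^+\Big).$$
*For $l\in\mathbb N$, with the state again taken before the exit step,*
$$\mathbf E\big[e^{-s\chi};\,\mathfrak A^N,\ D(\chi)=N+l,\ (x,i)\in\cdot\,\big]=\sum_{n=1}^N\mathbf P[\varkappa=N+l-n]\,m_n^+ .$$

*Proof.* At most $N+1$ steps share the same value of $T$, so the measures $m_n$ are finite. Put $m_n=0$ for $n\le0$, and observe that $v=m_1^-$. By the Markov property, (6) holds under absorption with $g_r=\mu$, $g_0=-bv$ and all other $g_n=0$. The term $g_0$ removes the mass that leaves downwards.

Apply $H_-$ to (7) with $n=1$, and $H_+$ to (8) with $n=N+1$. Using $w_1=0$ and (5), we find
$$v=H_-(b^{r-1}\mu-ab^Nw_{N+1}),\qquad w_{N+1}=H_+(h_{N+1-r}\mu-h_Nv).$$
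Hence $w_{N+1}=u$ and $Q_1v=Q_r\mu$. On $\mathcal M_-$ we have $\|1-Q_1\|\le\|a\|<1$, which proves (10).

A downward step occurs at the instant $T'=T+x$, and an upward step at the instant $T$. Since $b$ preserves mass, $\langle w_n\rangle$ is the expected discounted number of jumps from below $n$ to $n$ or above. Similarly, $\langle m_n^-\rangle_s$ is the expected discounted number of steps from $n$ to $n-1$. This gives both transforms in (i).

For general $n$, equations (7) and (8) yield
$$m_n^-=H_-\big(\mathbf I_{\{r\ge n\}}b^{r-n}\mu-ab^{N-n}\omega+aw_n\big),\qquad w_n=H_+(\alpha_n+\beta m_n^-).$$
Substituting the second equation into the first and using Lemma 1(ii) gives (11). The indicator of $\{D(t)\ge n,\chi>t\}$ equals $\mathbf I_{\{r\ge n\}}$ plus the number of upcrossings, minus the number of downcrossings, minus the indicator of an upper exit, all counted up to $\min(t,\chi)$. Taking $t=\nu_s$ completes (ii).

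Part (iii) follows by applying $P_+$ to (6) and by conditioning on the level from which the last jump is made. $\square$

For $0\le U\in\mathcal M_+$, Lemma 1(i) gives $\langle H_-aU\rangle_s\le\|U\|$. Hence $\langle\cdot\rangle_s$ may be applied to (10) term by term.

## 3 Reflections from the upper boundary

Let $\overline D$ be the process $D$ reflected at $N$, so that a positive jump from $n$ leads to $\min(n+\varkappa,N)$. Both clocks keep running.

### 3.1 Passage of the lower boundary

Let $\overline D$ start at $r\in\{1,\dots,N\}$, and let $\bar\tau$ be the time of its first step to level $0$. Let $\bar v=\mathbf E[e^{-sT};(x,i)\in\cdot\,,\bar\tau<\infty]$, with the state taken just before that step. Put
$$R=ab^B(1-b),\qquad S_r=H_-\big(b^{r-1}+RH_+\bar h_{N+1-r}\big).$$
On $\mathcal M_-$ we have $S_1=1+K$, where $K=H_-RH_+\bar h_N$.

**Theorem 2.**

(i) *For all $s>0$ and $B\ge0$ the operator $S_1$ is invertible on $\mathcal M_-$, and $\|S_1^{-1}\|\le(1+\|a\|)/(1-\|a\|)$.*

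(ii) *We have*
$$\bar v=S_1^{-1}S_r\mu,\qquad \mathbf E[e^{-s\bar\tau};\bar\tau<\infty]=\langle\bar v\rangle_s. \tag{12}$$
*The expected discounted amount cut off at the upper boundary before $\bar\tau$ is $\langle w\rangle$, where*
$$w=H_+(\bar h_{N+1-r}\mu-\bar h_N\bar v). \tag{13}$$

(iii) *We have $\|K\|\le2\sum_{k>B}\mathbf E\|a\|^{J_k}$. Consequently $S_1^{-1}=\sum_{n\ge0}(-K)^n$ for each $B$ when $s$ is large, and for each $s$ when $B$ is large.*

*Proof.* The operator $K$ need not be positive or a contraction, so we factorize $1+K$. Let the reflected chain move on all levels $n\le N$. Start it at level $1$ with a measure $0\le\mu'\in\mathcal M_-$, so that its first step leads to level $0$. Let $\overline\Pi\mu'$ be the weighted law of the state just before its next step from $1$ to $0$. A positive jump must occur in between, so $\|\overline\Pi\|\le\|a\|$.

Suppose first that $\mu'$ has bounded support. Let $m_n$ be the weighted occupation measures after the first step, up to and including the return step. Given the arrival instants, the mean number of negative unit steps before the $(j+1)$-th positive jump is at most $C(1+\xi_j)$. Since $\sum_j\mathbf E(1+\xi_j)e^{-s\xi_j}<\infty$, the measures $m_n$ are summable.

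They satisfy (6) under reflection, with $m_1^-=\overline\Pi\mu'$ and the single source $g_0=b(1-\overline\Pi)\mu'$. Equations (7) and (8) with $n=1$, together with (9) and (5), give
$$\overline\Pi\mu'=H_-(aw_1+Rw),\qquad w_1=H_+\beta\mu',\qquad w=H_+\bar h_N(1-\overline\Pi)\mu'.$$
Thus $\overline\Pi\mu'=\Pi\mu'+K(1-\overline\Pi)\mu'$. Measures with bounded support are dense in $\mathcal M_-$, so
$$(1+K)(1-\overline\Pi)=1-\Pi\qquad\text{on }\mathcal M_-.$$
Both $\Pi$ and $\overline\Pi$ have norm at most $\|a\|<1$. Hence $S_1$ is invertible, with $S_1^{-1}=(1-\overline\Pi)(1-\Pi)^{-1}$. This proves (i).

Now let $m_n$ be the occupation measures of the reflected chain started at level $r$ and stopped at $\bar\tau$. As in Theorem 1, they are finite and satisfy (6) with $g_r=\mu$ and $g_0=-b\bar v$. Equations (9) and (5) give (13), and (7) with $n=1$ gives $\bar v=H_-(b^{r-1}\mu+Rw)$. Therefore $S_1\bar v=S_r\mu$. Moreover,
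$$\langle w\rangle=\sum_j\mathbf E\max(j+\varkappa-N,0)\,\langle m_j^+\rangle,$$
which is the discounted amount cut off. This proves (ii).

Finally, $\|K\|\le2\|a\|\,\|\bar h_N\|$, which gives the bound in (iii). By dominated convergence this bound tends to zero as $s\to\infty$ or $B\to\infty$. $\square$

**Remark 1.** A longer expansion converges for all $s>0$ and all $B$. With $m_n^+$ from Theorem 1, put $O_r\mu=\sum_n\mathbf P[n+\varkappa>N]\,m_n^+$. Restarting at level $N$ after each overflow gives
$$\bar v=Q_1^{-1}\Big(Q_r+Q_Na\sum_{n\ge0}(O_Na)^nO_r\Big)\mu,\qquad \|O_Na\|\le\|a\|<1 .$$

**Remark 2.** If $\xi$ is exponential and $\delta\sim ge(\lambda)$, then $H_-a\mathcal M_+$ is one-dimensional by lack of memory. The operators $1-Q_1$ and $K$ then have rank at most one. This explains why the formulae of [10] are ratios of scalars.

We now invert $S_1$ in closed form when $\delta\sim ge(\lambda)$. Write $\hat\mu(p)=\int e^{-px}\mu(dx)$, so that
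$$\hat a(p)=\mathbf Ee^{-(s-p)\xi},\qquad \hat b(p)=\lambda+(1-\lambda)\mathbf Ee^{-p\eta}.$$
Define the measures
$$\Phi=R\,c_+c_-^{-1},\qquad \Psi=\bar h_N\,c_-c_+^{-1}-\bar h_N(\{0\}).$$
For a bounded function $F$ on the imaginary axis and $\Re z<s$, put
$$\Delta_F(z)=1+\sum_{n\ge1}\frac1{n!^2}\int\!\cdots\!\int\det\Big[\frac1{p_k-q_l}\Big]\det\Big[\frac1{p_k-q_l}-\frac{F(q_l)}{p_k-z}\Big]\prod_{k=1}^n\hat\Phi(p_k)\hat\Psi(q_k)\frac{dp_k}{2\pi\mathrm i}\frac{dq_k}{2\pi\mathrm i}. \tag{14}$$
The determinants are of order $n$. Each $p_k$ runs upwards along $\Re p=s$, and each $q_k$ along $\Re q=0$. For $F=0$ the sum does not depend on $z$ and is denoted by $\Delta$.

**Theorem 3.** *Let $\delta\sim ge(\lambda)$, and let $\xi$ and $\eta$ have square integrable densities. For all $s>0$ and $B\ge0$ the following hold.*

(i) *The integrals in (14) converge absolutely, the $n$-th term is at most $C^n/n!$ in modulus for some $C$ independent of $n$, and $\Delta\ne0$.*

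(ii) *Let $y_0\in\mathcal M_-$, $y=S_1^{-1}y_0$ and $F=\hat y_0/\hat c_-$. Then*
$$\hat y(z)=\hat y_0(z)+\hat c_-(z)\Big(\frac{\Delta_F(z)}{\Delta}-1\Big) \tag{15}$$
*whenever $\Re z<s$ and the integral $\hat y_0(z)$ converges absolutely.*

*Proof.* We first check integrability. Since $\|c^n\|_{L^2}\le\|c\|_{L^2}\|c\|^{n-1}$, the measures $c_\pm-1$ and $c_\pm^{-1}-1$ have densities in $L^1\cap L^2$. After its atom at zero is removed, $a^kb^l$ has $L^2$ norm at most $C\|a\|^k$. Hence $\Psi\in L^1\cap L^2$.

Multiplication by $e^{-sx}$ respects convolution. It turns $a$ into the law of $-\xi$, and $b$ and $c$ into measures of mass less than one. Hence $e^{-sx}c_\pm$ and $e^{-sx}c_\pm^{-1}$ are finite measures, and $e^{-sx}\Phi\in L^1\cap L^2$. Thus $\hat\Phi$ and $\hat\Psi$ are square integrable on their lines.

Put $f=c_-^{-1}y$ and $f_0=c_-^{-1}y_0$. By (3), the equation $y+Ky=y_0$ is equivalent to
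$$f=f_0-P_-(\Phi g),\qquad g=P_+(\Psi f). \tag{16}$$
The constant subtracted in $\Psi$ has no effect here, because $P_+f=0$.

Equip the two lines with the positive measures $dp/2\pi\mathrm i$ and $dq/2\pi\mathrm i$. The functions $\phi=\hat\Phi\hat g$ and $\psi=\hat\Psi\hat f$ belong to the corresponding $L^2$ spaces. Parseval's formula turns (16) into
$$\hat f(z)=\hat f_0(z)-\ell_z\phi,\qquad \hat g(p)=\int\frac{\psi(q)}{p-q}\frac{dq}{2\pi\mathrm i},\qquad\text{where}\quad \ell_z\phi=\int\frac{\phi(p)}{p-z}\frac{dp}{2\pi\mathrm i}.$$
Let $\mathcal A$ and $\mathcal C$ be the integral operators with kernels
$$\mathcal A(q,p)=\frac{\hat\Psi(q)}{p-q},\qquad \mathcal C(p,q)=\frac{\hat\Phi(p)}{p-q}.$$
The lines are at distance $s$, so both operators are Hilbert–Schmidt. We obtain $\phi=\mathcal C\psi$ and $(1+\mathcal{AC})\psi=\hat\Psi F$.

We claim that $1+\mathcal{AC}$ is injective. Let $\psi$ be a null vector, and let $\gamma\in L^2(\mathbb R)$ have transform $\psi$. Put $g=P_+\gamma$ and $f=-P_-(\Phi g)$. Then $e^{-sx}f\in L^2(-\infty,0)$, so $f\in L^1$. Also $\psi=-\mathcal{AC}\psi=\hat\Psi\hat f$, so $\gamma=\Psi f\in L^1$. Thus $f$ and $g$ are finite measures that solve (16) with $f_0=0$. Theorem 2(i) gives $f=0$, and hence $\psi=0$.

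We now use standard facts on determinants of trace class operators [16, Ch. 3]. Injectivity gives $\det(1+\mathcal{AC})\ne0$. Put $\mathcal A_F=\mathcal A-(\hat\Psi F)\otimes\ell_z$. The formula for a rank one perturbation gives
$$\frac{\det(1+\mathcal A_F\mathcal C)}{\det(1+\mathcal{AC})}=1-\ell_z\mathcal C(1+\mathcal{AC})^{-1}(\hat\Psi F)=1-\ell_z\phi .$$
Furthermore,
$$\det(1+\mathcal A_F\mathcal C)=\sum_{n\ge0}\operatorname{tr}\big(\wedge^n\mathcal A_F\,\wedge^n\mathcal C\big).$$
The kernel of $\wedge^n\mathcal C$ is $\det[\mathcal C(p_k,q_l)]/n!$, and its Hilbert–Schmidt norm is at most $\|\mathcal C\|_{HS}^n/\sqrt{n!}$. The same holds for $\mathcal A_F$. So the last series is (14), and the Cauchy–Schwarz inequality gives the bounds in (i). Multiplying $\hat f=\hat f_0-\ell_z\phi$ by $\hat c_-$ gives (15). $\square$

### 3.2 Distribution of the reflected process

**Theorem 4.** *Under the general assumptions of Section 1, let $1\le r,n\le N$. Define $m_n^-$ and $w_n$ by (11), with $v$ replaced by $\bar v$ from (12), and with $\omega=(b-1)w$, where $w$ is given by (13). Then*
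$$\mathbf P[\overline D(\nu_s)\ge n,\ \bar\tau>\nu_s]=\mathbf I_{\{r\ge n\}}+\langle w_n\rangle-\langle m_n^-\rangle_s. \tag{17}$$

*Proof.* The derivation of (11) used only (7), (8) and Lemma 1. These hold under reflection with the stated $\omega$. The crossings of level $n$ are counted as in Theorem 1(ii), except that there is no upper exit. $\square$

## 4 Applications for the ${\rm G^{\varkappa}|G^{\delta}|1|B}$ system

The system has $N=B+1$ places and works as follows.

(i) Batches distributed as $\varkappa$ arrive at intervals distributed as $\xi$.

(ii) An arriving batch takes as many free places as it can. Its remaining customers are lost.

(iii) A service lasts a time distributed as $\eta$. If $n$ customers are present when it ends, $\min(n,\delta)$ of them leave. The next service starts at once if anybody remains, and otherwise at the next arrival.

Until the system first empties, the number of customers $d(t)$ coincides with $\overline D(t)$. To show the initial state, write $v_r(\mu)$ and $u_r(\mu)$ for the measures in Theorem 1(i), $\bar v_r(\mu)$ for (12), and $\bar p_r^{\,n}(\mu)$ for the right-hand side of (17).

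A batch that finds the system empty restarts it at level $\varkappa^*=\min(\varkappa,N)$, with the measure
$$\mu_0=\mathbf E[e^{-s\xi};\,(\eta-\xi,\delta)\in\cdot\,].$$
Such arrivals are regeneration points. In all transforms, an infinite time contributes zero.

### 4.1 Busy period

**Corollary 1.** *Let the system start from $(r,\mu)$. Let $\theta$ be the time at which it first empties, and $I$ the following idle period. Then*
$$\mathbf Ee^{-s\theta-(s-z)I}=\int e^{-zx}\,d\big(S_1^{-1}S_r\mu\big),\qquad \Re z\le s .$$

*Proof.* At the last step of the busy period, $T=\theta+I$ and $x=-I$. Now apply (12). $\square$

### 4.2 Time of the first loss

**Corollary 2.** *Let the system start from $(r,\mu)$, and let $l$ be the time of the first loss. Then*
$$\mathbf Ee^{-sl}=\langle u_r(\mu)\rangle+\langle v_r(\mu)\rangle\,
\frac{\mathbf P[\varkappa>N]+\sum_{j=1}^N\mathbf P[\varkappa=j]\langle u_j(\mu_0)\rangle}{1-\sum_{j=1}^N\mathbf P[\varkappa=j]\langle v_j(\mu_0)\rangle}.$$

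*Proof.* An upper exit of $D$ is a loss. After a lower exit the system regenerates at the instant $T$. Hence
$$\mathbf Ee^{-sl}=\langle u_r(\mu)\rangle+\langle v_r(\mu)\rangle\,l_0,$$
where $l_0$ is the same transform counted from a regeneration point. Conditioning on the batch that arrives at that point gives
$$l_0=\mathbf P[\varkappa>N]+\sum_{j=1}^N\mathbf P[\varkappa=j]\big(\langle u_j(\mu_0)\rangle+\langle v_j(\mu_0)\rangle\, l_0\big).$$
Since $\langle v_j(\mu_0)\rangle\le\|a\|<1$, this equation determines $l_0$. $\square$

### 4.3 Number of customers

**Corollary 3.** *Let the system start from $(r,\mu)$. For $1\le n\le N$,*
$$\mathbf P[d(\nu_s)\ge n]=\bar p_r^{\,n}(\mu)+\langle\bar v_r(\mu)\rangle\,\frac{\mathbf E\,\bar p_{\varkappa^*}^{\,n}(\mu_0)}{1-\mathbf E\langle\bar v_{\varkappa^*}(\mu_0)\rangle}.$$
*If the regeneration cycle has a finite mean, the fraction tends as $s\downarrow0$ to the stationary (time-average) probability of $\{d\ge n\}$.*

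*Proof.* The transform of the first regeneration time is $\langle\bar v_r(\mu)\rangle$, and that of a cycle is $\mathbf E\langle\bar v_{\varkappa^*}(\mu_0)\rangle$. Summing (17) over the cycles gives the formula. After division by $s$, the numerator tends to the mean time per cycle spent in $\{d\ge n\}$, and the denominator to the mean length of a cycle. $\square$

### 4.4 The ${\rm G^{\varkappa}|G|1|B}$ system

Let $\delta=1$, so that $b$ is the law of $\eta$ and $\mu_0=ab$. From now on, $\theta$ and $I$ refer to a cycle started by a batch that finds the system empty. Let $M$ be the number of batches in this cycle and $L$ the number of lost customers, the first batch included. Put
$$v=\mathbf E[e^{-s(\theta+I)};\,-I\in\cdot\,],\qquad y=1-v,\qquad X=\eta_\varkappa-\xi .$$
When $\mathbf E\xi,\mathbf E\eta<\infty$, let $\rho=\mathbf E\varkappa\,\mathbf E\eta/\mathbf E\xi$. Denote by $P_{\rm loss}$ the long-run fraction of customers that are lost.

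**Theorem 5.** *Let $\delta=1$.*

(i) *For arbitrary laws of $\xi$ and $\eta$, we have $y=(1+K)^{-1}c_-$.*

(ii) *If $\xi$ and $\eta$ have square integrable densities, then for $\Re z<s$*
$$1-\mathbf Ee^{-s\theta-(s-z)I}=\hat c_-(z)\,\frac{\Delta_1(z)}{\Delta},$$
*where*
$$\Delta_1(z)=1+\sum_{n\ge1}\frac1{n!^2}\int\!\cdots\!\int\det\Big[\frac1{p_k-q_l}\Big]^2\prod_{k=1}^n\frac{q_k-z}{p_k-z}\,\hat\Phi(p_k)\hat\Psi(q_k)\frac{dp_k}{2\pi\mathrm i}\frac{dq_k}{2\pi\mathrm i},$$
*and $\Delta$ is the same series without the factors $(q_k-z)/(p_k-z)$. For $\varkappa=1$ and $B\ge1$,*
$$\hat\Phi=\hat a\,\hat b^{\,B}(1-\hat b)\,\frac{\hat c_+}{\hat c_-},\qquad \hat\Psi=\frac{\hat a^{\,B}}{1-\hat a}\,\frac{\hat c_-}{\hat c_+}.$$

(iii) *If $\mathbf E\xi,\mathbf E\eta<\infty$ and $\mathbf P[X<0]>0$, then the cycle has a finite mean. For every value of $\rho$,*
$$P_{\rm loss}=1-\frac{1-\pi_0}{\rho},\qquad \pi_0=\lim_{s\downarrow0}\frac{\hat y(-s)}{\hat y(0)}-1,$$
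*where $\pi_0$ is the long-run fraction of idle time.*

*Proof.* Let $m_1,\dots,m_N$ be the occupation measures of the busy period. Record the first arrival as a step from level $0$ by putting $m_0=b\in\mathcal M_+$, and put $m_n=0$ for $n<0$. Then (6) holds under reflection with the single source $g_0=by$, and $w_1=t_1b=\beta$.

Equation (7) with $n=1$, and equation (9) combined with $b\bar h_{N+1}=\bar h_N-(1-c)\bar e_N$, become
$$v+(1-c)U=c+Rw,\qquad w+(1-c)V=\bar h_Ny, \tag{18}$$
where
$$U=\sum_{j=1}^Nb^{j-1}m_j^+,\qquad V=\bar e_N+\sum_{j=2}^N\bar e_{N+1-j}m_j^- .$$
By Lemma 1, $w=H_+\bar h_Ny$ and $y+H_-Rw=H_-(1-c)=c_-$. This proves (i).

Part (ii) is Theorem 3 with $y_0=c_-$ and $F=1$, because
$$\frac1{p-q}-\frac1{p-z}=\frac{q-z}{(p-q)(p-z)}.$$

For (iii), attach an independent service time to every customer, whether lost or not. Choose $k$, $\varepsilon>0$ and $n$ so that
$$\mathbf P[\varkappa\le k,\ X\le-\varepsilon]>0,\qquad \mathbf P[\eta_N\le n\varepsilon]>0 .$$
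At the start of any service, consider the event that the customers present need at most $n\varepsilon$ units of work, and that each of the next $n$ batches has size at most $k$ and brings at least $\varepsilon$ less work than the interarrival time that follows it. Given the past, this event has probability bounded away from zero. On it, the system empties within $N+nk$ services.

The number of services in a cycle therefore has a geometric tail. A service of length $t$ contains on average at most $C(1+t)$ arrivals, whatever the past, so $\mathbf EM<\infty$.

By Wald's identity, $\mathbf E(\theta+I)=\mathbf E\xi\,\mathbf EM$. The mean numbers of offered and served customers are $\mathbf E\varkappa\,\mathbf EM$ and $\mathbf E\theta/\mathbf E\eta$. The renewal-reward theorem gives the formula for $P_{\rm loss}$, with $\pi_0=\mathbf EI/\mathbf E(\theta+I)$. Finally, $\hat y(-s)\sim s\,\mathbf E(\theta+2I)$ and $\hat y(0)\sim s\,\mathbf E(\theta+I)$ as $s\downarrow0$. $\square$

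At critical load, the equations (18) can be solved at $s=0$ with an exponentially small error. Let $Z_+$ and $Z_-$ be the absolute values of the first ascending and descending ladder heights of the random walk with step $X$.

**Theorem 6.** *Let $\delta=1$ and $\rho=1$. Suppose that $\xi$ has a density, and that each of $\xi,\eta,\varkappa$ has a finite exponential moment. Then for some $\varepsilon'>0$, as $B\to\infty$,*
$$P_{\rm loss}=\frac{\mathbf EX^2}{2\,\mathbf E\xi\,(B\,\mathbf E\eta+\gamma)}+O(e^{-\varepsilon'B}),$$
*where*
$$\gamma=\frac{\mathbf EZ_+^2}{2\mathbf EZ_+}+\frac{\mathbf EZ_-^2}{2\mathbf EZ_-}+\frac{\mathbf E\eta^2}{2\mathbf E\eta}-\mathbf E\xi .$$

*Proof.* Below, $\varepsilon>0$ is sufficiently small, and the constants $C,\varepsilon'>0$ do not depend on $B$. Since $X$ is nondegenerate with mean zero, Theorem 5(iii) applies.

*Step 1: passage to $s=0$.* Move all negative terms in (18) to the other side. Every term then increases as $s\downarrow0$, so both identities hold at $s=0$. There $c$ is the law of $X$, $v$ is the law of $-I$, $\langle U\rangle=\mathbf EM-1$ and $\langle w\rangle=\mathbf EL$.

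By the first recurrence in (4),
$$\sum_k\zeta^k\!\int e^{\varepsilon x}dh_k=\frac{\sum_k\zeta^k\int e^{\varepsilon x}dt_k}{1-\mathbf Ee^{-\varepsilon\xi}\,\mathbf E\zeta^\varkappa}<\infty$$
for some $\zeta>1$. Hence
$$\int e^{\varepsilon x}\,d\bar h_N\le Ce^{-\varepsilon'B}. \tag{19}$$
Since $e_k\le h_k$ and the measures $m_j^-$ are finite, $\int e^{\varepsilon x}dV<\infty$. The identities (18) then show that $\int e^{\varepsilon x}dw$ and $\int e^{-\varepsilon x}dv$ are finite.

*Step 2: an exact formula.* Write the first identity in (18) as
$$y=(1-c)(1+U)+ab^B(b-1)w .$$
Take Fourier transforms and expand them at the origin. The first-order terms give
$$\mathbf EI=\mathbf E\eta\,\mathbf EL .$$
This quantity is positive, because $\xi$ has a density. The second-order terms give
$$\frac{\mathbf EX^2\,\mathbf EM}{2}=\frac{\mathbf EI^2}{2}+\mathbf E\eta\,\mathbf EL\Big(B\,\mathbf E\eta-\mathbf E\xi+\frac{\mathbf E\eta^2}{2\mathbf E\eta}+\frac{\int x\,dw}{\mathbf EL}\Big).$$
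Now $P_{\rm loss}=\mathbf EL/(\mathbf E\varkappa\,\mathbf EM)$ and $\mathbf E\xi=\mathbf E\varkappa\,\mathbf E\eta$. Therefore
$$P_{\rm loss}=\frac{\mathbf EX^2}{2\,\mathbf E\xi\,(B\,\mathbf E\eta+\gamma_B)},\qquad 
\gamma_B=\frac{\int x\,dw}{\mathbf EL}+\frac{\mathbf EI^2}{2\mathbf EI}+\frac{\mathbf E\eta^2}{2\mathbf E\eta}-\mathbf E\xi .$$

*Step 3: convergence of $\gamma_B$.* The variables $Z_\pm$ have densities because $X$ does. By duality, their tails are integrals of the tails of $\pm X$ against a renewal measure, so they have exponential moments.

We use the following form of the key renewal theorem [2, Theorem VII.2.10]. Suppose the step law of a renewal process is spread out and has an exponential moment. Then the convolution of its renewal measure with a bounded, exponentially decaying function converges exponentially fast to its limit. Apply this to the functions $t\mapsto\mathbf E[(Z_\pm-t)^k;Z_\pm>t]$. It shows that the overshoot moments of the walk over a distant level converge exponentially fast.

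Start the walk at $x$. Let $\psi_+(x)$ be the mean of its first position in $(0,\infty)$, minus $\mathbf EZ_+^2/(2\mathbf EZ_+)$. For $k=1,2$, let $\psi_k(x)$ be the $k$-th absolute moment of its first position in $(-\infty,0]$, minus the limit of this moment as $x\to\infty$. In both definitions the starting point counts as a position. Then
$$|\psi_+(x)|\le Ce^{\varepsilon x},\qquad |\psi_k(x)|\le Ce^{-\varepsilon x},\qquad x\in\mathbb R .$$
Moreover, $\psi_+(x)=\mathbf E\psi_+(x+X)$ for $x\le0$, and $\psi_k(x)=\mathbf E\psi_k(x+X)$ for $x>0$.

Integrate $\psi_k$ against the first identity in (18), and $\psi_+$ against the second. All integrals converge absolutely by Step 1. The terms containing $U$ and $V$ vanish. Using (19), we obtain
$$|\mathbf EI^k-\mathbf EZ_-^k|\le C(\mathbf Ee^{-\varepsilon\eta})^B\,\mathbf EL,\qquad 
\Big|\int x\,dw-\frac{\mathbf EZ_+^2}{2\mathbf EZ_+}\,\mathbf EL\Big|\le Ce^{-\varepsilon'B}.$$
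Since $\mathbf EL=\mathbf EI/\mathbf E\eta$, the first bound with $k=1$ shows that $\mathbf EL\to\mathbf EZ_-/\mathbf E\eta\in(0,\infty)$. The two bounds now give $\gamma_B=\gamma+O(e^{-\varepsilon'B})$. $\square$

**Remark 3.** By Siegmund's formula [15, Ch. X], the first two terms of $\gamma$ add up to
$$-\frac2\pi\int_0^\infty\log\bigg|\frac{2(1-\mathbf Ee^{\mathrm itX})}{t^2\,\mathbf EX^2}\bigg|\,\frac{dt}{t^2}.$$
Thus $\gamma$ is obtained from the input laws by one integration. For ${\rm M|M|1|B}$ with unit means, $\gamma=2$, and the main term in Theorem 6 is the exact value $1/(B+2)$.
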